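# Asymptotic Bayesian Speedup Limits for Simulation Budget Allocation, With and Without Exponential Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal computing budget allocation (OCBA) algorithm of Chen, Lin, Yücesan and Chick rests on several approximations. We ask how much can be gained by replacing it. The number k of designs is fixed, the budget T grows, and the probability of false selection is averaged over independent, overlapping priors with bounded densities. For normal outputs, nothing can be gained to first order: with at least three initial replications per design, the sequential algorithm attains the smallest possible coefficient of $T^{-1/2}$. Under a common variance its speedup over equal allocation is k/2. For normal outputs with a common variance, k ≥ 3 and 0 < γ ≤ 1, we also determine exactly the largest speedup of a procedure that keeps a fraction γ of the error exponent of equal allocation at every configuration. It lies between (2−γ)k/4 and (2−γ)k/4 + γ/2. For large k, keeping the full exponent therefore costs about half of the speedup.

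**Keywords:** ordinal optimization, computing budget allocation, ranking and selection, Bayes risk, error exponent

## 1. Introduction

When a simulation budget is divided equally among k designs with normal outputs, the probability of selecting a wrong design decays exponentially. Chen et al. (2000) proposed OCBA to obtain a further speedup. They replaced the Bayesian probability of correct selection by a Bonferroni bound, assumed that the best design receives far more replications than any other, and dropped logarithmic terms. The resulting formula is applied sequentially, with sample means and variances in place of the true ones. Each of these steps appears to leave room for improvement.

Later work has reinforced that impression. Glynn and Juneja (2004) found the static allocation with the best error exponent, and it differs from the OCBA formula. The sampling proportions of sequential OCBA converge to their targets (Wu and Zhou, 2018; Li and Gao, 2022), but Wu and Zhou showed that with a constant initial sample its error decays at best polynomially. Li and Wan (2026) proved that a zero exponent is unavoidable for consistent procedures that track the rate-optimal allocation with unknown normal variances. Both Wu and Zhou and Li and Wan restore exponential convergence by reserving a fraction of the budget for equal sampling. These results concern one fixed configuration of means.

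The criterion behind OCBA is Bayesian, however, and under a prior the error is dominated by configurations whose two best designs are nearly tied. Atsidakou et al. (2022) and Zhu and Qiu (2024) designed procedures with Bayes error at most of order $T^{-1/2}$, up to logarithmic factors; see also Huang et al. (2026). Sharp constants for the expected opportunity cost were obtained with purpose-built procedures by Komiyama et al. (2021) and Kato (2025). Komiyama (2022) showed that the exact Bayes policy for that loss can fail to converge exponentially. To our knowledge, neither the Bayes error of OCBA itself nor the Bayesian cost of a prescribed exponent has been determined in this literature.

We work with fixed k, with $T\to\infty$, and with independent, overlapping priors having bounded densities. We show that:

i) for normal outputs and at least three initial replications, no procedure has a smaller leading Bayes error than sequential OCBA, even if it knows the prior and the variances;

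ii) OCBA has the same leading error for any additive noise with a bounded density and finite moments, whereas two initial replications can cost a factor $\log T$;

iii) for normal outputs and $k\ge3$, no procedure that converges exponentially at every configuration with a unique best design can match OCBA;

iv) if in addition the variance is common, the least Bayes error compatible with a fraction $\gamma\in(0,1]$ of the exponent of equal allocation is given by an explicit linear optimization problem.

Section 2 sets up the problem and Section 3 derives the lower bound. Section 4 proves that OCBA attains it. Section 5 treats procedures that keep exponential convergence, and Section 6 concludes.

## 2. Problem Statement

Design $u\in\{1,\dots,k\}$ has mean $J_u$, and the smallest mean is best. Its outputs are $J_u+\xi_{u1},J_u+\xi_{u2},\dots$. The noise terms are independent of each other and of $J$. Within a design they are identically distributed, with mean zero, variance $\sigma_u^2>0$, a bounded density and finite moments of all orders. We write $e_{u,n}$ and $S_{u,n}$ for the mean and the sample standard deviation of the first $n$ of them. The means $J_u$ are independent, with bounded prior densities $p_u$.

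A *procedure* spends $T$ replications adaptively, possibly with randomization and with knowledge of $T$, and then selects a design. Let $\mathrm{PFS}(J,T)$ be its probability of false selection at $J$, and $\mathrm{PFS}(T)$ the prior average. Thus $1-\mathrm{PFS}(T)$ is the expected posterior probability of correct selection. The procedure has *exponent at least $E$* at $J$ if $\mathrm{PFS}(J,T)\le e^{-ET+o(T)}$.

We write $Q$ for the standard normal upper tail. The letters $c$ and $C$ denote positive constants that do not depend on $T$.

A configuration $\nu$ is a *tie* of $i<j$ if $\nu_i=\nu_j=x$ and no other two coordinates coincide. It is a *leading tie* if $x$ is the smallest coordinate. Let $\lambda_{ij}$ be the finite measure on ties with density $p_i(x)p_j(x)\prod_{u\ne i,j}p_u(\nu_u)$. Let $\mu_{ij}$ be its restriction to leading ties, and $c_{ij}$ the mass of $\mu_{ij}$. We assume that the priors *overlap*, meaning that $\sum_{i<j}c_{ij}>0$. Identical priors overlap, as do arbitrary normal priors.

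Put $a_i=\sigma_i/(\sigma_i+\sigma_j)$ and $a_j=1-a_i$. Let $\nu^h$ agree with $\nu$ except that
$$\nu^h_i=x-a_ih/\sqrt T,\qquad \nu^h_j=x+a_jh/\sqrt T .$$
Let $g=\min_{i<j}|J_i-J_j|$. For every procedure and every fixed $L$,
$$\sqrt T\,P\{\text{false selection},\ \sqrt T g\le L\}=\sum_{i<j}\int_{-L}^{L}\!\int \mathrm{PFS}(\nu^h,T)\,\lambda_{ij}(d\nu)\,dh+o(1).\tag{1}$$
To see this, note that any two of the events $\{\sqrt T|J_i-J_j|\le L\}$ intersect with probability $O(1/T)$. On each event substitute $(J_i,J_j)=(\nu_i^h,\nu_j^h)$, which has Jacobian $T^{-1/2}$. The densities are bounded and translation is continuous in $L^1$. Hence $p_i(\nu_i^h)p_j(\nu_j^h)\to p_i(x)p_j(x)$ in $L^1(dx)$, uniformly for $|h|\le L$.

Call a procedure *localized* if
$$\lim_{L\to\infty}\limsup_{T\to\infty}\sqrt T\,P\{\text{false selection},\ \sqrt Tg>L\}=0 .$$
Bounded convergence in (1), with $\int Q(|h|/\tau)\,dh=\tau\sqrt{2/\pi}$, gives the following.

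**Lemma 1.** *Suppose that a procedure is localized, and that for $h\neq0$ the quantity $\mathrm{PFS}(\nu^h,T)$ tends to $Q(|h|/\tau(\nu))$ at leading ties and to $0$ at other ties. Then*
$$\sqrt T\,\mathrm{PFS}(T)\to\sqrt{2/\pi}\,\sum_{i<j}\int\tau\,d\mu_{ij}.$$

For fixed $c>0$ let $R_T=\sqrt T\max_u\sup_{n\ge cT}|e_{u,n}|$. Doob's inequality for reverse martingales gives $ER_T^2\le C$. Since $P\{g\le y\}\le Cy$ and $R_T$ is independent of $J$,
$$P\{L<\sqrt Tg\le4R_T\}\le CT^{-1/2}E[R_T;\,4R_T>L]\le \frac{C}{L\sqrt T}.\tag{2}$$

Equal allocation can err only if $\sqrt Tg\le 2R_T$, with $c=1/(2k)$, so it is localized. By Lemma 1 and the central limit theorem, its value of $\sqrt T\,\mathrm{PFS}(T)$ tends to
$$C_{\rm eq}=\sqrt{2/\pi}\,\sum_{i<j}c_{ij}\sqrt{k(\sigma_i^2+\sigma_j^2)}.$$
The *speedup* of a procedure is $(C_{\rm eq}/\limsup_T\sqrt T\,\mathrm{PFS}(T))^2$. When the limit exists, this is the limiting ratio of the budgets that equal allocation and the procedure need to reach the same small Bayes error.

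## 3. An Asymptotic Lower Bound

In this section the noise is normal, and $N_u$ denotes the final number of replications of design $u$. We combine two standard tools: the two-design comparison behind Neyman allocation (Kaufmann et al., 2016; Adusumilli, 2022) and the change of measure of Lai and Robbins (1985).

For a leading tie $\nu$ define
$$\Psi(\nu)=\int_0^\infty\liminf_{T\to\infty}\,[\mathrm{PFS}(\nu^h,T)+\mathrm{PFS}(\nu^{-h},T)]\,dh .$$
By (1) and Fatou's lemma,
$$\liminf_{T\to\infty}\sqrt T\,\mathrm{PFS}(T)\ge\sum_{i<j}\int\Psi\,d\mu_{ij}.\tag{3}$$

**Lemma 2.** *Let $\nu$ be a leading tie of $i,j$, and let $m>0$. If $P_\nu\{i\text{ or }j\text{ is selected},\ N_i+N_j>mT\}\to0$, then*
$$\Psi(\nu)\ge\sqrt{2/\pi}\,(\sigma_i+\sigma_j)/\sqrt m .$$

*Proof.* Let $h>0$ and $q=h/(\sigma_i+\sigma_j)$. Transform an output $y$ of design $i$ into $(x-y)/\sigma_i$, and an output $y$ of design $j$ into $(y-x)/\sigma_j$. Under $\nu^{\pm h}$, both have law $N(\pm q/\sqrt T,1)$. We may therefore generate all outputs of the pair from one i.i.d. stream of length $T$, read in the order in which they are requested. Nothing else depends on $h$.

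The likelihood ratio of this stream relative to $h=0$ has second moment $e^{q^2}$. By the Cauchy–Schwarz inequality, the event in the hypothesis also has vanishing probability under $\nu^{\pm h}$.

For $u\in\{i,j\}$ let $A_u=\{u\text{ is selected},\ N_i+N_j\le mT\}$. These events are disjoint and use only the first $\lfloor mT\rfloor$ terms of the stream. The two laws of those terms are at total variation distance at most $1-2Q(q\sqrt m)$. Hence
$$P_{\nu^h}(A_i)+P_{\nu^{-h}}(A_j)\le2-2Q(q\sqrt m).$$
The two error probabilities thus sum to at least $2Q(q\sqrt m)-o(1)$. Integrate over $h$. ∎

**Lemma 3.** *Let $\nu$ be a leading tie of $i,j$, and let $J$ have a unique best design outside $\{i,j\}$. If the exponent at $J$ is at least $E$, then for every $\eta>0$,*
$$P_\nu\Big\{i\text{ or }j\text{ is selected},\ \sum_uN_u\frac{(J_u-\nu_u)^2}{2\sigma_u^2}\le(E-\eta)T\Big\}\to0 .$$

*Proof.* Intersect this event with the event that, for every $u$, the outputs of design $u$ centred at $\nu_u$ have a sum of absolute value at most $T^{2/3}$. Call the intersection $A$. By Kolmogorov's inequality, only $o(1)$ of $P_\nu$-probability is lost.

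On $A$ the likelihood ratio $dP_J/dP_\nu$ is at least $\exp\{-(E-\eta)T-CT^{2/3}\}$. Under $J$, the event $A$ is a false selection. Therefore $P_\nu(A)\le e^{-\eta T+o(T)}$. ∎

Lemma 2 always applies with $m=1$. Suppose now that $k\ge3$ and that the exponent is positive at every configuration with a unique best design. Given a leading tie $\nu$, obtain $J$ by lowering one coordinate outside the pair until it is best. Lemma 3 then shows that Lemma 2 applies with some $m<1$. Substituting in (3), we obtain:

**THEOREM 1.** *For normal outputs, every procedure satisfies*
$$\liminf_{T\to\infty}\sqrt T\,\mathrm{PFS}(T)\ge C_*:=\sqrt{2/\pi}\,\sum_{i<j}c_{ij}(\sigma_i+\sigma_j).$$
*The inequality is strict if $k\ge3$ and the procedure has a positive exponent at every configuration with a unique best design.*

*Remark 1.* If every design is guaranteed $\beta T$ replications, Lemma 2 raises the bound to $C_*/\sqrt{1-(k-2)\beta}$. This applies to the modifications of Wu and Zhou (2018) and Li and Wan (2026).

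## 4. The Sequential OCBA Algorithm

Given the data collected so far, let $b$ be the design with the smallest sample mean. Let $\delta_u$ be the amount by which the sample mean of $u$ exceeds that of $b$, and let $S_u$ be the current sample standard deviation. The allocation rule of Chen et al. (2000) is $\alpha_u=v_u/\sum_r v_r$, where
$$v_u=\frac{S_u^2}{\delta_u^2}\quad(u\ne b),\qquad v_b=S_b\Big(\sum_{u\ne b}\frac{S_u^2}{\delta_u^4}\Big)^{1/2}.\tag{4}$$
Almost surely all weights are positive and finite. Fix integers $n_0\ge2$ and $\Delta\ge1$. Write $N_u^l$ for the counts at the start of stage $l$, and $t_l$ for their sum.

**Step 0.** Take $n_0$ replications of each design and set $l=0$.

**Step 1.** Compute $\alpha^l$ from (4). Choose a working budget $B_l\ge0$ and integers $M_u$ with $|M_u-\alpha_u^lB_l|\le1$.

**Step 2.** Raise the counts, in a fixed order, to $N_u^{l+1}=\max(N_u^l,M_u)$. Increase $l$ by one and return to Step 1.

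The run is cut off at the $T$-th replication, and the smallest sample mean is selected. We cover two readings of the budget increment:

- **(A)** $B_l=kn_0+(l+1)\Delta$. Apart from the cut-off, this is Algorithm 1 of Wu and Zhou (2018).
- **(B)** $B_l$ and the rounding are chosen so that $t_{l+1}=t_l+\Delta$. For $\Delta=1$ this includes sampling the design with the largest ratio $\alpha_u/N_u$.

The choices in Step 1 may depend on the observed outputs but not on $T$. In both readings $t_l\to\infty$ and
$$B_l\le t_l+k+\Delta,\tag{5}$$
because $t_{l+1}\ge B_l-k$.

The difficulty is that a good design can be starved after a misleading start. We must show that all such events together have Bayes probability $o(T^{-1/2})$.

### 4.1. A Stage at Which No Design Is Far Below Its Target

**Lemma 4.** *There is a constant $T_0$ such that, for $T\ge T_0$, every run has a stage $l$ with $t_l\le T$ and $N_u^l\ge\alpha_u^lT/(12k)$ for all $u$.*

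*Proof.* Call a stage *late* if $t_{l+1}\le T$ and $B_l\ge T/(4k)$. We first show that for large $T$ there are at least $T/(2k\Delta)$ late stages.

In (A) we have $t_{l+1}\le k(B_l+1)$, so every stage with $T/(4k)\le B_l\le T/k-1$ is late. In (B), some count reaches $(T-\Delta)/k$ within the completed stages, in increments of at most $\Delta$. Every completed stage that raises this count to $T/(4k)+1$ or more is late.

Each count can more than double at most $\log_2T$ times. For large $T$, some late stage therefore has $N_u^{l+1}\le2N_u^l$ for all $u$. At that stage $\alpha_u^lB_l\le N_u^{l+1}+1\le3N_u^l$. ∎

We call the first stage with the property in Lemma 4 the *settled stage* for $T$. Until Section 4.4, assume $n_0\ge3$. Define
$$H=\max_u\sup_{n\ge1} n^{1/3}|e_{u,n}|,\qquad V=\max_u\sup_{n\ge n_0}1/S_{u,n}.$$
Let $\Lambda\ge n_0$ be the least integer such that $\sigma_u/2\le S_{u,n}\le2\sigma_u$ for all $u$ and all $n\ge\Lambda$. These three variables depend only on the noise.

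For $p\ge2$, the Marcinkiewicz–Zygmund inequality bounds the $p$-th absolute moments of $e_{u,n}$ and $S_{u,n}^2-\sigma_u^2$ by $C_pn^{-p/2}$. Summing over $n$ shows that $H$ and $\Lambda$ have moments of all orders.

Since $(n-1)S_{u,n}^2$ is nondecreasing in $n$, we have $V\le C+\sqrt\Lambda\max_u1/S_{u,3}$. If $S_{u,3}\le y$, the second and third outputs lie within $2y$ of the first, so $P\{S_{u,3}\le y\}\le Cy^2$. Hölder's inequality now gives $EV^{3/2}<\infty$, and hence
$$E[\Lambda(1+V)]<\infty,\qquad E[VH^{3/2}]<\infty.\tag{6}$$

**Lemma 5.** *There are constants $c\in(0,1)$ and $C_0$ with the following property. If $T\ge C_0\Lambda(1+V)$, then at the settled stage there is a design $s\ne b$ such that*
$$N_b,\,N_s\ge cT,\qquad N_u\delta_u^2\ge cT\delta_s^2/V^2\quad\text{for all }u\ne b.\tag{7}$$

*Proof.* Let $s$ attain $A=\max_{u\neq b}S_u/\delta_u^2$. By (4), $v_u\le\sqrt k\,S_uA$ for all $u$, and $v_u\ge S_uA$ for $u\in\{b,s\}$.

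Take $C_0$ large. The design of largest weight has at least $T/(12k^2)\ge\Lambda$ replications, so its sample standard deviation is at most $2\max_u\sigma_u$. Thus $\sum_uv_u\le CA$, and Lemma 4 gives
$$N_u\ge c_1Tv_u/A\quad\text{for all }u,$$
with a constant $c_1>0$ that does not depend on $C_0$.

For $u\in\{b,s\}$ it follows that $N_u\ge c_1TS_u\ge c_1T/V\ge\Lambda$. Hence $S_u\in[\sigma_u/2,2\sigma_u]$, which gives the first part of (7). For $u\ne b$ the displayed bound reads $N_u\delta_u^2\ge c_1TS_u^2\delta_s^2/S_s$, which gives the second. ∎

### 4.2. Configurations Near a Tie

**Lemma 6.** *At every configuration, including those with ties, the algorithm without cut-off samples every design infinitely often, almost surely.*

*Proof.* With $c$ from Lemma 5, put
$$Z_T=\sqrt T\,\min_{u\ne r}\ \min_{cT\le n,n'\le T}|J_u+e_{u,n}-J_r-e_{r,n'}| .$$
Fix $K>0$, and consider the event that $|\sqrt Te_{u,n}-3Ku|<K$ for all $u\in\{1,\dots,k\}$ and all $n\in[cT,T]$. By Donsker's theorem and the full support of Wiener measure, its probability stays bounded away from zero for large $T$. For large $T$ it implies $Z_T\ge K$. Hence $P\{\limsup Z_T\ge K\}>0$.

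Changing finitely many noise terms changes $Z_T$ by $O(T^{-1/2})$. By Kolmogorov's zero-one law, $\limsup Z_T=\infty$ almost surely.

For all large $T$, (7) holds and $T\delta_s^2\ge Z_T^2$. The sample gaps are bounded along the run. By (7), every count is therefore unbounded. ∎

Now fix a tie $\nu$ of $i,j$, a number $h\ne0$, and a small $\epsilon>0$. Choose $n_1$ so that, with probability at least $1-\epsilon$, we have $|e_{u,n}|\le\epsilon$ and $|S_{u,n}-\sigma_u|\le\epsilon$ for all $u$ and $n\ge n_1$.

By Lemma 6 there is a $t$ such that, with $P_\nu$-probability at least $1-\epsilon$, some stage starts with total count at most $t$ and every count at least $n_1$. This event depends only on the first $t$ outputs of each design. Their law under $\nu^h$ converges in total variation to their law under $\nu$. Consequently, under $\nu^h$ and for large $T$, with probability at least $1-3\epsilon$ such a stage occurs and all estimates from then on are within $2\epsilon$ of $(\nu,\sigma)$.

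If $\nu$ is not a leading tie, the selection is then correct. Since $\epsilon$ is arbitrary, $\mathrm{PFS}(\nu^h,T)\to0$.

If $\nu$ is a leading tie, the two smallest sample means are then those of $i$ and $j$. Suppose $b=i$, and multiply the weights (4) by $\delta_j^2$. As $\epsilon\to0$, the weights of $i$ and $j$ tend to $\sigma_i\sigma_j$ and $\sigma_j^2$, and all others tend to zero. The case $b=j$ is symmetric. Set $a_u=0$ for $u\neq i,j$. In all these stages $|\alpha_u^l-a_u|\le\eta$, where $\eta\to0$ as $\epsilon\to0$.

By (5), the final count of design $u$ is at most
$$\max\{t,\ (a_u+\eta)(T+k+\Delta)+1\}.$$
The final counts sum to $T$, so $N_u/T\to a_u$ in probability. By Kolmogorov's inequality, replacing $N_u$ by $\lfloor a_uT\rfloor$ changes the sample means of $i$ and $j$ by $o_P(T^{-1/2})$. Their difference, multiplied by $\sqrt T$, is therefore asymptotically normal with mean $h$ and variance $\sigma_i^2/a_i+\sigma_j^2/a_j=(\sigma_i+\sigma_j)^2$. Thus
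$$\mathrm{PFS}(\nu^h,T)\to Q\big(|h|/(\sigma_i+\sigma_j)\big).\tag{8}$$

### 4.3. Configurations Away from Ties

It remains to show that the algorithm is localized. Define $R_T$ with the constant $c$ of Lemma 5. By (6), $P\{T<C_0\Lambda(1+V)\}=O(1/T)$. In view of (2), we need only consider false selections for which (7) holds and $\sqrt Tg>\max(L,4R_T)$.

Let $b$, $s$, $N_u$ and $\delta_u$ refer to the settled stage. From that stage on, the sample means of $b$ and $s$ have errors smaller than $g/4$. In particular,
$$\delta_s\ge|J_s-J_b|/2.\tag{9}$$

We claim that there are a design $u\notin\{b,s\}$ and an integer $n\ge N_u$ such that $|e_{u,n}|\ge d/2$, where $d=|J_u-J_b|$.

- If $b$ is not truly best, let $u$ be the true best and let $n=N_u$.
- If $b$ is truly best, let $u$ be the design finally selected and let $n$ be its final count.

In both cases the sample means of $u$ and $b$ are in the wrong order at the moment in question. Hence $|e_{u,n}|\ge d-g/4\ge d/2$. This also excludes $u=s$, and the claim follows.

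The claim gives $N_u^{1/3}\le n^{1/3}\le2H/d$. Therefore
$$\delta_u\le2d+HN_u^{-1/3}\le5HN_u^{-1/3},\qquad \sqrt{N_u}\,\delta_u\le5HN_u^{1/6}\le5H(2H/d)^{1/2}.$$
Combining this with (7) and (9),
$$L<\sqrt T\,|J_s-J_b|\le X_{ub}:=CVH^{3/2}|J_u-J_b|^{-1/2}.\tag{10}$$

For each fixed triple of distinct designs $(u,b,s)$, the variable $X_{ub}$ does not depend on $T$ and is independent of $J_s$. It is integrable, by (6) and the boundedness of the prior densities. Integrating first over $J_s$ bounds the probability of (10) by
$$CT^{-1/2}E[X_{ub};\,X_{ub}>L].$$
Summing over triples and letting $L\to\infty$ proves that the algorithm is localized. Lemma 1 and Section 4.2 now yield:

**THEOREM 2.** *Under the assumptions of Section 2, for every $n_0\ge3$ and $\Delta\ge1$, both readings of the sequential OCBA algorithm satisfy*
$$\lim_{T\to\infty}\sqrt T\,\mathrm{PFS}(T)=C_* .$$
*The speedup $(C_{\rm eq}/C_*)^2$ lies in $[k/2,k)$ and equals $k/2$ when the variances are equal. For normal outputs, no procedure has a larger speedup.*

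*Remark 2.* The assumption $N_b\gg N_u$ used to derive (4) need not hold near a leading tie, which is where the Bayes error arises. There, however, (4) reduces to the two-design rule $N_i/N_j=\sigma_i/\sigma_j$, which Chen et al. (2000, Remark 1) observed to be optimal. This is why a more accurate allocation formula cannot improve the leading constant.

### 4.4. Two Initial Replications

Let $n_0=2$ and $k\ge3$, and let the noise be normal. Suppose that all prior densities are bounded away from zero on a common interval, which we translate so that it contains $[0,8\eta]$ for some $\eta>0$. Consider the configurations
$$J_1\in[0,\eta],\quad J_2\in[2\eta,3\eta],\quad J_3=J_2+y,\quad J_u\in[7\eta,8\eta]\ \ (u\ge4),$$
with $T^{-1/3}\le y\le\eta$.

By time inversion of Brownian motion, $P\{\sup_n|e_{u,n}|\le\eta\}>0$. Hence, for a large constant $K$, the following event has positive probability:
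$$|e_{u,n}|\le\min(\eta,Kn^{-1/3})\ \text{ and }\ K^{-1}\le S_{u,n}\le K\qquad\text{for all }u\ge2,\ n\ge2 .$$
Let $\kappa\in(0,1)$ be a small constant. Independently, with probability at least $c\kappa/(y\sqrt T)$, the first two outputs of design 1 have mean in $[10\eta,11\eta]$ and satisfy $S_{1,2}\le\kappa/(y\sqrt T)$. We show by induction that on both events design 1 is never sampled again.

Suppose it still has two replications at a stage $l$ with $t_l<T$. Up to that stage, designs 2 and 3 have the two smallest sample means. If $\delta$ is their sample gap, both their weights are at least $K^{-2}\delta^{-2}$, while every weight is at most $\sqrt kK^2\delta^{-2}$. So $\alpha_2,\alpha_3\ge c$ throughout.

Lemma 4, applied with budget $t_l$, gives $N_2^l,N_3^l\ge ct_l$. For $t_l<T_0$ this holds after reducing $c$. Hence $\delta\le y+Ct_l^{-1/3}$ at stage $l$. Since $\delta_1\ge5\eta$, inequality (5) gives
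$$\alpha_1^lB_l\le CS_{1,2}^2\,\delta^2t_l\le CS_{1,2}^2\,(y^2T+T^{1/3})\le C\kappa^2\le1 .$$
Thus $M_1\le2$, which completes the induction. Design 1 is best and is not selected. Integrating $1/(y\sqrt T)$ over $y$ gives:

**Proposition 1.** *For $k\ge3$, normal outputs, and prior densities bounded away from zero on a common interval, OCBA with $n_0=2$ has $\mathrm{PFS}(T)\ge cT^{-1/2}\log T$ for all large $T$. Its speedup is zero.*

## 5. Comparison with Procedures That Keep Exponential Convergence

In this section $k\ge3$ and the outputs are normal with common variance $\sigma^2$. Let $D(J)$ be the gap between the two smallest means. Equal allocation has exponent $D(J)^2/(4k\sigma^2)$.

Fix $0<\gamma\le1$ and put $\rho=\gamma/(2k)$. A procedure *retains the fraction $\gamma$* if its exponent is at least $\rho D(J)^2/(2\sigma^2)$ at every $J$ with a unique best design. We determine the least Bayes error of such procedures.

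### 5.1. An Allocation Problem at a Tie

Let $\nu_i=\nu_j\le\nu_u$ for all $u$, and call the designs other than $i,j$ *outside* designs. For nonnegative weights $w$ write $\|z\|_w^2=\sum_uw_uz_u^2$. Define $m(\nu)$ as the maximum of $w_i+w_j$ over probability vectors $w$ subject to
$$\|J-\nu\|_w^2\ge\rho D(J)^2\quad\text{for every }J\text{ whose unique best design is outside.}\tag{11}$$
The constraints are linear in $w$. Information constraints of this kind also appear in Komiyama et al. (2022) and Li and Wan (2026).

Suppose that the best design of $J$ is the outside design $u$. The numbers $\nu_u-J_u$ and $\min(J_i,J_j)-\nu_i$ sum to at least $D(J)+\nu_u-\nu_i$. Applying the Cauchy–Schwarz inequality to their positive parts gives, for any positive weights,
$$\|J-\nu\|_w^2\ge\frac{(D(J)+\nu_u-\nu_i)^2}{1/w_u+1/(w_i+w_j)}.\tag{12}$$

Let $\beta_-$ and $\beta_+$ be the smallest positive roots of
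$$\frac1{\beta_-}+\frac1{1-\beta_-}=\frac1\rho,\qquad \frac1{\beta_+}+\frac1{1-(k-2)\beta_+}=\frac1\rho .\tag{13}$$
At $\beta_0=1/(2k-2)$, the left side of the second equation equals $2k-2/k$, which is less than $1/\rho$. Hence $\beta_+<\beta_0$.

**Lemma 7.**

*(a) We have $k/(2k-2)<1-(k-2)\beta_+\le m(\nu)\le1-(k-2)\beta_-$.*

*(b) Some maximizer has $w_i=w_j$ and $\rho\le w_u\le\beta_0$ for all outside $u$.*

*(c) The function $m$ is continuous at leading ties.*

*Proof.* (a) By (12), giving weight $\beta_+$ to each outside design is feasible. Conversely, let $w$ be feasible and $u$ outside. Lower $\nu_u$ by $(1-w_u)y$ and raise every other coordinate by $w_uy$. The squared distance from $\nu$ is $w_u(1-w_u)y^2$, and the gap is $y-(\nu_u-\nu_i)$. Letting $y\to\infty$ gives $w_u(1-w_u)\ge\rho$, so $w_u\ge\beta_-\ge\rho$.

(b) Suppose that a maximizer $w$ has $w_u>\beta_0$ for an outside $u$. Move the excess to design $i$, obtaining $w'$. The constraints in which $u$ is best still hold by (12), since $w'_i+w'_j>1/2$.

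If another outside design $r$ is best in $J$, define $J'_r=J_r$ and $J'_q=\max(\nu_q,J_r+D(J))$ for $q\ne r$. Then $D(J')\ge D(J)$, each coordinate of $J'$ is at least as close to $\nu$ as that of $J$, and $|J'_i-\nu_i|\ge|J'_u-\nu_u|$. Therefore
$$\|J-\nu\|_{w'}^2\ge\|J'-\nu\|_{w'}^2\ge\|J'-\nu\|_w^2\ge\rho D(J)^2 .$$
So $w'$ is feasible, which contradicts maximality. Finally, symmetry and convexity allow us to average $w_i$ and $w_j$.

(c) Each constraint is continuous in $(w,\nu)$, so $m$ is upper semicontinuous. Let $w$ be a maximizer at a leading tie $\nu$. By (12), $\|J-\nu\|_w$ is bounded away from zero over the configurations in (11). By the triangle inequality, $w$ satisfies the constraints at $\nu'$ with $\rho-o(1)$ in place of $\rho$, as $\nu'\to\nu$.

The vector with outside weights $\beta_0$ satisfies them with the larger constant $1/(2k-2/k)$ in place of $\rho$. Mixing a vanishing proportion of this vector into $w$ restores feasibility, so $m$ is lower semicontinuous. ∎

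Consider a procedure that retains the fraction $\gamma$, a leading tie $\nu$, and a number $m'>m(\nu)$. The probability vectors with $w_i+w_j\ge m'$ form a compact set, and each of them violates (11). This set is therefore covered by finitely many open sets of the form
$$\{w:\|J-\nu\|_w^2<\rho D(J)^2-\eta\},$$
with $\eta>0$ and $J$ as in (11). Applying Lemma 3 to each shows that the hypothesis of Lemma 2 holds with $m'$. Letting $m'\downarrow m(\nu)$ and using (3),
$$\liminf_{T\to\infty}\sqrt T\,\mathrm{PFS}(T)\ge C_\gamma:=2\sigma\sqrt{2/\pi}\,\sum_{i<j}\int m(\nu)^{-1/2}\mu_{ij}(d\nu).\tag{14}$$

### 5.2. A Procedure That Attains the Bound

The procedure guesses a tie and follows the allocation of Lemma 7 for as long as the data agree with the guess. It uses neither the prior nor $\sigma$. Let $\epsilon=T^{-1/3}$.

**Step 0.** Take $\lceil T^{3/4}\rceil$ pilot replications of each design, and round their means to multiples of $1/T$. Let $i,j$ have the two smallest values, and lower the larger of these to the smaller. Call the resulting vector $\hat\nu$. Let $w$ be a maximizer from Lemma 7(b), and put $m=m(\hat\nu)$. Discard the pilot data, and let $T'$ be the remaining budget.

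**Step 1.** Give $\lfloor w_uT'\rfloor$ replications to each outside design, and $\lfloor T'/k\rfloor$ to each of $i$ and $j$. If any sample mean differs from its coordinate of $\hat\nu$ by more than $\epsilon$, raise all counts to $\lfloor T'/k\rfloor$, select the smallest sample mean, and stop.

**Step 2.** Repeatedly add one replication to each of $i$ and $j$. If either sample mean differs from $\hat\nu_i$ by more than $2\epsilon$, go to Step 3. If both counts reach $\lfloor mT'/2\rfloor$ without this happening, select the one with the smaller sample mean and stop.

**Step 3.** Divide the remaining budget equally among the outside designs. Select the one whose new replications have the smallest mean, or any outside design if there are no new replications.

The procedure stays within budget because $\beta_0\le1/k\le m/2$. Any unused replications can be spent arbitrarily and ignored.

*The exponent.* Fix $J$ with gap $D>0$, and condition on the pilot. All estimates below are uniform in its outcome.

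Let $w'$ be a weight vector with entries at least $\rho$ and sum at most one. Take deterministic counts $w'_uT'+O(1)$. By the normal tail bound and the triangle inequality, the probability that all the corresponding sample means are within $2\epsilon$ of $\hat\nu$ is at most
$$\exp\Big\{-(1-o(1))\frac{T}{2\sigma^2}\big(\|J-\hat\nu\|_{w'}-2\epsilon\big)_+^2\Big\}.\tag{15}$$
A false selection falls into one of four cases.

1. The run stops in Step 1. Then equal allocation with budget $T'$ errs, which has exponent $D^2/(4k\sigma^2)\ge\rho D^2/(2\sigma^2)$.

2. Step 1 is passed and the best design is $i$ or $j$. Then two sample means, each based on $\lfloor T'/k\rfloor$ replications, are within $2\epsilon$ although their true gap is at least $D$. The exponent is again at least $D^2/(4k\sigma^2)$.

3. The best design is outside and Step 2 is completed. By (15) and (11), the exponent is at least $\rho D^2/(2\sigma^2)$.

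4. The best design is outside, Step 3 is entered when $i$ and $j$ have $n+1$ replications each, and Step 3 errs.

In the fourth case fix $n$, and put $y=2(n+1)/T'\in[2/k,m]$. Let $w(y)$ be $w$ with both $w_i$ and $w_j$ replaced by $y/2$. The data agreed with $\hat\nu$ at count $n$, an event bounded by (15) with $w'=w(y)$.

Step 3 gives each outside design $r\ge(m-y)T'/(k-2)-1$ fresh replications, so it errs with conditional probability at most $ke^{-rD^2/(4\sigma^2)}$. There are at most $T$ values of $n$. It therefore suffices to show that
$$f(y):=\|J-\hat\nu\|_{w(y)}^2+\frac{(m-y)D^2}{2(k-2)}\ \ge\ \rho D^2\qquad(2/k\le y\le m).$$
The function $f$ is affine, and $f(m)\ge\rho D^2$ by (11). At the other endpoint, (12) and Lemma 7 give
$$\frac{f(2/k)}{D^2}\ge\frac1{1/\rho+k/2}+\frac{k-2}{4k(k-1)}\ge\frac{4\rho}5+\frac1{8k}>\rho,$$
where we used $\rho\le1/(2k)$ and $k\ge3$. Hence the procedure retains the fraction $\gamma$.

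*The Bayes error.* Let $G$ be the event that every pilot mean, and every mean of the first $n\ge\rho T/2$ later outputs of a design, is within $\epsilon/8$ of its true value. The probability that $G$ fails is smaller than any power of $1/T$.

On $G$, Step 3 is never entered. If Step 1 is passed and the best design is outside, then three true means lie within $3\epsilon$ of each other. This has prior probability $O(\epsilon^2)=o(T^{-1/2})$. Any other error on $G$ reverses the order of two sample means, each based on at least $\rho T/2$ replications. By (2), the procedure is localized.

At $\nu^h$ with $\nu$ a non-leading tie, the selection is correct on $G$ for large $T$. If $\nu$ is a leading tie, then on $G$ and for large $T$ the pilot finds the tied pair and $\max_u|\hat\nu_u-\nu^h_u|\le\epsilon/2$. Steps 1 and 2 are then completed. The final counts of the pair are determined by the pilot, and $m(\hat\nu)\to m(\nu)$ by Lemma 7(c). Therefore
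$$\mathrm{PFS}(\nu^h,T)\to Q\big(|h|\sqrt{m(\nu)}/(2\sigma)\big).$$
Lemma 1 gives $\sqrt T\,\mathrm{PFS}(T)\to C_\gamma$. Together with (14) and Lemma 7(a), this proves:

**THEOREM 3.** *Let $k\ge3$ and $0<\gamma\le1$. Let the outputs be normal with a common variance, and let the priors be as in Section 2. Every procedure that retains the fraction $\gamma$ satisfies*
$$\liminf_{T\to\infty}\sqrt T\,\mathrm{PFS}(T)\ge C_\gamma .$$
*The procedure above retains the fraction $\gamma$ and attains this bound. The largest speedup in this class is thus $s_\gamma=(C_{\rm eq}/C_\gamma)^2$, and*
$$\frac k2\big(1-(k-2)\beta_+\big)\le s_\gamma\le\frac k2\big(1-(k-2)\beta_-\big).\tag{16}$$

*Remark 3.* By (13) and Lemma 7(a), $\beta_-\ge\rho$ and $\beta_+\le1/(1/\rho-2)\le\gamma/(2k-4)$. Hence
$$\frac{(2-\gamma)k}4\le s_\gamma\le\frac{(2-\gamma)k}4+\frac\gamma2 .$$

*Remark 4.* The prior has little influence on $s_\gamma$. By (13),
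$$\beta_+-\beta_-=\beta_+\beta_-\Big(\frac1{1-(k-2)\beta_+}-\frac1{1-\beta_-}\Big)\le\beta_0^2 ,$$
so the two sides of (16) differ by less than $1/8$. For $k=3$ they coincide, and $s_\gamma=\frac34\big(1+\sqrt{1-2\gamma/3}\big)$.

Table 1 evaluates the limits for $k=3$ and for the problem sizes used by Chen et al. (2000). Their experiments use fixed configurations and finite budgets, so the speedups they report measure a different quantity.

*Table 1.* Largest asymptotic Bayesian speedup for normal outputs with a common variance.

| $k$ | Unrestricted (attained by OCBA) | Full exponent of equal allocation retained |
|---|---|---|
| 3 | 1.5 | 1.183 |
| 10 | 5 | 2.80 to 2.89 |
| 100 | 50 | 25.25 to 25.38 |
| 210 | 105 | 52.75 to 52.88 |

## 6. Conclusions

For normal outputs and the priors considered here, sequential OCBA with at least three initial replications cannot be improved to first order in the Bayesian probability of false selection. With three or more designs, its lack of exponential convergence at some configuration is shared by every procedure that is optimal in this sense. Under a common variance, recovering a fraction $\gamma\le1$ of the exponent of equal allocation reduces the attainable speedup from $k/2$ to about $(2-\gamma)k/4$.

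The results are limits for fixed $k$, and we have not bounded how quickly they are approached. They do not cover the expected opportunity cost, or implementations of OCBA other than (A) and (B). The procedure of Section 5.2 serves to prove sharpness and is not tuned for practical budgets. Since equal allocation can be beaten in exponent when $k\ge3$ (Imbens et al., 2025), the trade-off for $\gamma>1$ is a natural next question, as is its form under unequal variances.
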